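# Extracting Small Subgraphs Around Closed Zones in Planar Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subgraph extraction asks for a small part of a road network that contains a near-optimal route for every pair of terminals under each of many cost functions. Its known guarantees make no use of the fact that a restriction is often a place on a map. We ask whether this helps, and show that it does.

Consider an undirected planar network in which every cost function is road length with at most $r$ connected zones closed, and every trip has a length bound. In polynomial time we find a subgraph that meets all bounds up to a factor $1+\epsilon$, using no closed road, and whose total length is $O(r/\epsilon^5)$ times the optimum for the original bounds. The ratio does not depend on the number of cost functions, the number of terminals, or the sizes and shapes of the zones. For other measures of size, such as the number of edges, and $q$ base metrics that are each within a factor $\Lambda$ of the edge sizes, the ratio is $O(q\Lambda r/\epsilon^5)$.

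Unless P = NP, the linear dependence on $r$ is optimal. Under the same assumption, no constant ratio is possible if one drops planarity, drops the factor $1+\epsilon$, or lets zones be slow instead of closed.

## 1 INTRODUCTION

A navigation service has to answer the same trip request under many conditions. One vehicle is barred from a low-emission zone and another from the old town. On one day a marathon closes a long strip of the city, and on another a river floods. A service that keeps a small subgraph with a good route for each of these conditions can afford to run expensive algorithms on it at query time.

This task was formalized in [1] as the SubgraphExtraction problem. For $k$ cost functions, that work gives a greedy algorithm with ratio $O(\rho\log k)$, where $\rho$ measures the overlap among the optimal routes and is not bounded by a constant. It also shows that the problem is at least as hard as HittingSet. The graph in that reduction is planar, so it may seem that the geometry of a road network is of no use.

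The restrictions in the reduction, however, do not resemble the examples above. Each of them forbids an arbitrary, scattered set of roads, whereas a flood or a marathon occupies one connected piece of the map. This suggests the question that we study:

*If every cost function closes only a few connected zones of a planar map, must the approximation ratio still grow with the number of cost functions?*

Zones may be large and winding, and the zones of different cost functions may cross one another freely. Standard tools do not handle this. A planar spanner provides short routes, but they may run through a closed zone. A separate spanner for each cost function avoids the zones, but may multiply the size by $k$.

### 1.1 Our Contributions

We show that, with a small slack in route length, the ratio is governed by the number $r$ of zones that a single cost function closes. All graphs are undirected.

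- For planar networks we give an $O(q\Lambda r/\epsilon^5)$-approximation whose routes exceed their length bounds by a factor of at most $1+\epsilon$ (Theorem 10). Here $q$ is the number of base metrics, such as distance and travel time, and $\Lambda$ bounds the ratio between the length and the size of an edge. When size and route cost are both road length, $q=\Lambda=1$.
- The algorithm rests on a rounding theorem that does not need to know the trips or the zones (Theorem 11). From fractional edge capacities it builds one subgraph. Whenever the capacities carry a unit flow that avoids $r$ zones, the subgraph has a route that avoids them and is at most $1+\epsilon$ times as long as the flow.
- For fixed $r\ge3$, a ratio below $r-1$ is NP-hard with any slack (Theorem 5). A logarithmic ratio is NP-hard without planarity, without slack, or with a single slow zone (Proposition 6).
- We derive an $O(r/\epsilon^5)$-approximation with stretch slack $1+\epsilon$ for the lightest $r$-fault-tolerant spanner of a planar graph, in polynomial time for fixed $r$. We also handle zones with entry fees, at an extra factor $2^r$, and $b$ overpasses, at an extra factor $O(b^2/\epsilon)$ (Section 4).

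The main idea is to buy a *backbone* that divides the map into blocks, each too narrow to carry much of any one trip's fractional flow. Every trip then has a nearly optimal route that enters no block touched by its zones. Shortcuts can therefore be built inside each block once, with no regard to closures.

### 1.2 Related Work

*Robust network design.* Without length bounds, our problem is bulk-robust network design, introduced by Adjiashvili, Stiller and Zenklusen [5]. Suppose that each scenario closes at most $f$ edges. Adjiashvili [4] gives an $O(f^2)$-approximation in planar graphs for one terminal pair and for spanning connectivity, together with $\Omega(f)$ hardness. Chekuri and Jain [8] give an $\tilde O(f^2\log^2 n)$-approximation for arbitrary pairs in general graphs. These guarantees do not control route length, and they grow with the number of closed edges, which is unbounded even for one zone.

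*Length-constrained network design.* Following work of Chekuri and Jain [9], Hershkowitz, Huang, Jain and Korimilli [12] obtain an $O(\log^5 h/\epsilon^2)$-approximation with slack $1+\epsilon$ for connecting $h$ pairs in a planar graph. They allow unrelated sizes and lengths, which we do not, but they have no closures. When size equals length and nothing is closed, a constant ratio for fixed $\epsilon$ follows by applying Klein's subset spanner [14] to each tree of a Steiner forest. Le et al. [17] give a sharper bicriteria result for all pairs. To our knowledge, no constant-factor guarantee with slack $1+\epsilon$ was known for weighted planar graphs with closures, even when each closure is a single edge.

*Fault-tolerant spanners and obstacles.* Bodwin, Dinitz, Koranteng and Wang [6] bound the weight of $f$-edge-fault-tolerant spanners in general graphs, relative to subgraphs that preserve connectivity under $2f$ faults. Abam et al. [2] build sparse spanners of point sets that survive the loss of a convex region. Kumar et al. [16] use the connectivity of obstacles in the plane to approximate a single path that meets few of them.

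*Techniques.* We use two results as black boxes: the decomposition of Klein, Plotkin and Rao [15, 21], and the subset spanner [14]. Representing planar flows by face potentials is classical [11, 13]. Cutting up the dual graph, and filling in the faces of a light skeleton, are both familiar from planar approximation schemes [7, 18]. Our contribution is to choose the skeleton so that the filling is safe for all closures at once (Lemmas 9 and 12).

## 2 PRELIMINARIES

Let $G=(V,E)$ be a connected planar graph with a fixed embedding. Its dual $G^*$ has a vertex for each face of $G$ and, for each $e\in E$, an edge joining the faces on the two sides of $e$.

**Definition 1 (Zone).** *A set $Z\subseteq E$ is a zone if its dual edges form a connected subgraph of $G^*$.*

The edges that meet a connected polygonal region of the plane form a zone. So does a single edge, and so do all the edges incident to a connected set of vertices.

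Each edge has a *size* $w(e)>0$. We are given a set $\mathcal L$ of $q$ *base metrics*, which are length functions on $E$, scaled so that
$$w(e)\le \ell(e)\le\Lambda\, w(e)\qquad\text{for all } \ell\in\mathcal L,\ e\in E.$$
The objective of [1] is the case $w\equiv1$, where $\Lambda$ is the largest ratio between two edge lengths in one metric. If $w$ is road length and $\ell$ is travel time, then $\Lambda$ is the ratio of the highest speed to the lowest.

As in [1], the set $I$ consists of point-of-interest (POI) pairs $(s_i,t_i)$, with $s_i\ne t_i$, and there are $k$ constraints. Here constraint $j$ consists of a metric $\ell_j\in\mathcal L$ and a *closure* $F_j$, which is a union of at most $r$ zones. We assume $r\ge1$. Given a bound $D_{ij}$, let $P_{ij}$ be the set of all $s_i$–$t_i$ paths $p$ that avoid $F_j$ and have $\ell_j(p)\le D_{ij}$. A typical bound is a small multiple of the distance in $G-F_j$. Unlike in [1], the sets $P_{ij}$ are not listed explicitly. We call $(i,j)$ a *request* if $P_{ij}\neq\emptyset$.

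**Definition 2 (ZonedExtraction problem).** *Find $Q\subseteq E$ of minimum size $w(Q)$ that contains a path of $P_{ij}$ for every request $(i,j)$.*

**Approximation Algorithms.** Let $\mathsf{OPT}$ be the minimum size. An *$\alpha$-approximation with slack $\sigma$* returns a set $Q$ with $w(Q)\le\alpha\cdot\mathsf{OPT}$ such that, for every request, $Q\setminus F_j$ contains an $s_i$–$t_i$ path of $\ell_j$-length at most $\sigma D_{ij}$.

**Flows.** An *arc* is an edge with an orientation. A flow $f$ assigns a real number to each arc, and opposite arcs get opposite values. We write $|f|(e)$ for the absolute value on edge $e$, and $\ell(f)=\sum_e\ell(e)|f|(e)$. A flow is *acyclic* if its positive arcs contain no directed cycle. Cancelling cycles makes a flow acyclic without increasing $|f|$ on any edge. We identify an $s$–$t$ path with the unit flow along it. For $x\in\mathbb R^E_{\ge0}$, we write $w(x)=\sum_e w(e)x_e$.

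**Planar Duality.** Let $\mathrm{left}(a)$ and $\mathrm{right}(a)$ be the faces on the two sides of arc $a$. Each step of a walk in $G^*$ crosses one arc from right to left. The *flux* of $f$ along the walk is the sum of $f$ over these arcs. We use three standard facts.

- **(F1)** The circulations are exactly the functions $a\mapsto\psi(\mathrm{left}(a))-\psi(\mathrm{right}(a))$, where $\psi$ is a real function on the faces. In particular, a circulation has zero flux along every closed dual walk.
- **(F2)** An inclusion-minimal $s$–$t$ cut is a cycle of $G^*$. Every unit $s$–$t$ flow has flux $\pm1$ along it.
- **(F3)** If $K$ is a connected subgraph with at least one edge, then each face of $K$ is bounded by a single closed walk.

We call the faces of such a subgraph $K$ its *blocks*, and reserve the word *face* for $G$. Every face lies in one block of $K$. Every edge outside $K$ lies inside one block, together with both of its faces. For a block $R$, let $\partial R\subseteq K$ be its boundary, and let $G_R$ consist of $\partial R$ and the edges inside $R$. Both graphs are connected, and every edge of $G_R$ is incident to a face in $R$.

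**Decompositions and Spanners.** We rely on two known theorems.

**Theorem 3 ([15, 21]).** *Given a planar multigraph with edge lengths $x\ge0$, edge weights $w\ge 0$, and $\delta>0$, one can find in polynomial time an edge set of weight $O(w(x)/\delta)$ with the following property. Any two vertices that remain connected after its removal are at $x$-distance at most $\delta$ in the original graph.*

**Theorem 4 ([14]).** *Given a connected planar graph with edge lengths, a vertex set $T$, and $\epsilon\in(0,1]$, one can find in polynomial time a subgraph that preserves all distances between vertices of $T$ up to a factor $1+\epsilon$. Its total length is $O(\epsilon^{-4})$ times that of a minimum Steiner tree for $T$.*

## 3 THEORETICAL RESULTS

### 3.1 Reductions from the Hitting Set Problem

We first determine what can be hoped for. In HittingSet we are given nonempty sets $S_1,\dots,S_k\subseteq U$ and seek a smallest subset of $U$ that meets all of them. The reduction of [1] joins two vertices $s,t$ by one two-edge path for each $u\in U$, which we call a *lane*. Counting the zones in that construction gives the following bound. Hardness of order $r$ for weighted instances also follows from [4].

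**Theorem 5.** *For every fixed $r\ge3$ and $\gamma>0$, it is NP-hard to approximate ZonedExtraction within $r-1-\gamma$ with any slack, even with one POI pair and unit sizes and lengths.*

**Proof.** HittingSet with sets of size $r$ is NP-hard to approximate within $r-1-\gamma$ [10]. Let constraint $j$ close all edges of the lanes outside $S_j$, and set every bound to 2.

The embedding orders the lanes cyclically. The $r$ open lanes split the closed ones into at most $r$ runs. Each run is a zone, because consecutive lanes share a face. A subgraph connects $s$ to $t$ under every constraint exactly when its complete lanes form a hitting set, and every lane has size 2. □

Three natural relaxations of our assumptions each bring back logarithmic hardness.

**Proposition 6.** *There is a constant $c>0$ such that each of the following variants is NP-hard to approximate within $c\log N$, where $N$ is the input size. In each, all sizes and base lengths are 1.*

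1. *The graph need not be planar, each constraint closes the edges incident to one connected set of vertices, and any slack is allowed.*
2. *The graph is planar, each constraint triples the lengths in one zone instead of closing it, and slack 2 is allowed.*
3. *The graph is planar, nothing is closed, and no slack is allowed.*

The proof is in Appendix A.

### 3.2 The Backbone

We begin with connectivity and return to lengths in Section 3.3. Let $x\in\mathbb R^E_{\ge0}$ be a vector of capacities, and let $0<\delta\le1/4$. We read the capacities as lengths in the dual graph.

---

**Algorithm 1:** BACKBONE$(x,\delta)$

1. Apply Theorem 3 to $G^*$ with lengths $x$, weights $w$ and parameter $\delta$.
2. Let $B$ be the set of edges of $G$ whose duals were removed.
3. Add to $B$ every edge with $x_e>\delta$.
4. **return** $B$

---

**Lemma 7.** *The backbone has size $w(B)=O(w(x)/\delta)$. If $s\neq t$ and some unit $s$–$t$ flow $f$ satisfies $|f|\le x$, then $B$ connects $s$ to $t$.*

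The proof uses the following claim, which says that little of $f$ passes between the roads of the backbone.

**Claim 8.** *If $f$ is a unit $s$–$t$ flow with $|f|\le x$, then its flux along any dual walk that crosses no edge of $B$ is at most $\delta$ in absolute value.*

**Proof.** For any $s$–$t$ path $\pi$, the flow $f-\pi$ is a circulation. By (F1), the flux of $f$ along a closed dual walk equals that of $\pi$, and so it is an integer.

Now take a dual walk that avoids $B$, and consider any prefix of it. By Theorem 3, the two ends of the prefix are joined by a dual path of $x$-length at most $\delta$. The flux along that path is at most $\delta$ in absolute value. The prefix and the path together form a closed walk, so the flux along the prefix is within $\delta$ of an integer.

We show by induction that this integer is 0. The empty prefix has flux 0. Suppose that a prefix has flux in $[-\delta,\delta]$. The next step crosses an edge with $x_e\le\delta$, so the next prefix has flux in $[-2\delta,2\delta]$. Since $2\delta<1-\delta$, no nonzero integer is within $\delta$ of this value. □

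**Proof of Lemma 7.** Step 3 adds size at most $w(x)/\delta$, so the size bound follows from Theorem 3. If $B$ does not connect $s$ to $t$, then $E\setminus B$ contains a minimal $s$–$t$ cut. By (F2), this is a dual cycle that avoids $B$ and has flux $\pm1$, contradicting Claim 8. □

Fix an acyclic unit $s$–$t$ flow $f$ with $|f|\le x$. Let $K$ be the connected component of $B$ that contains $s$ and $t$, and let $\pi$ be an $s$–$t$ path in $K$. By (F1), there is a potential $\psi$ on the faces such that
$$f(a)=\pi(a)+\psi(\mathrm{left}(a))-\psi(\mathrm{right}(a))\qquad\text{for every arc }a.\tag{1}$$
The term $\pi(a)$ is always an integer, and it is zero outside $K$.

A block of $K$ may enclose other components of $B$, so its diameter in the dual can be large. Even so, the potential is nearly constant on it.

**Lemma 9.** *For every block $R$ of $K$, the values of $\psi$ on the faces in $R$ lie in an interval of length $\delta$.*

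**Proof.** Call a face in $R$ a *rim face* if it is incident to an edge of $K$. By (F3), the boundary of $R$ is one closed walk, which we orient with $R$ on its left. The rim faces are the left faces of its arcs.

Let $a,a'$ be consecutive arcs of this walk, meeting at a vertex $v$. Turning around $v$ inside $R$ leads from $\mathrm{left}(a)$ to $\mathrm{left}(a')$ and crosses only edges at $v$ that are not in $K$. These edges are not in $B$ either, because $K$ is the component of $B$ containing $v$. Hence any two rim faces are joined by a dual walk that avoids $B$. By (1), the flux along this walk is the difference of their potentials. Claim 8 bounds that difference by $\delta$.

It remains to show that the extreme values of $\psi$ in $R$ occur at rim faces. Let $M$ be the set of faces in $R$ on which $\psi$ is largest, and suppose that $M$ contains no rim face. Consider the circulation
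$$c(a)=\mathbf 1_M(\mathrm{left}(a))-\mathbf 1_M(\mathrm{right}(a)).$$
It is nonzero, because $G^*$ is connected and $M$ is a nonempty proper subset of the faces. Its positive arcs therefore contain a directed cycle.

If $c(a)>0$, then $\mathrm{left}(a)\in M$ is not a rim face. So $a$ is not in $K$, and $\mathrm{right}(a)$ is a face in $R$ of strictly smaller potential. By (1), $f(a)>0$. Thus $f$ is positive on a directed cycle, which contradicts acyclicity. The argument for the minimum is symmetric. □

### 3.3 The Zoned Extraction Problem

We use the standard flow relaxation, with a capacity $x_e\ge0$ for each edge and a unit $s_i$–$t_i$ flow $f_{ij}$ for each request:
$$
\begin{aligned}
\text{minimize}\quad & w(x)\\
\text{subject to}\quad & |f_{ij}|(e)\le x_e && \text{for all } e\in E,\\
& |f_{ij}|(e)=0 && \text{for all } e\in F_j,\\
& \ell_j(f_{ij})\le D_{ij}.
\end{aligned}\tag{LP}
$$
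With two nonnegative flow variables per edge and request, this is a linear program of polynomial size. Every feasible subgraph gives a solution, so its value is at most $\mathsf{OPT}$. Our algorithm solves (LP) and passes only the capacities to the following procedure.

---

**Algorithm 2:** BLOCKROUNDING$(x,r,\epsilon)$

1. $\delta\leftarrow\epsilon/(8r)$; $B\leftarrow$ BACKBONE$(x,\delta)$; $Q\leftarrow B$
2. **for** each component $K$ of $B$ with at least one edge, each block $R$ of $K$, and each $\ell\in\mathcal L$ **do**
3. &emsp;Apply Theorem 4 to $G_R$ with lengths $\ell$, terminals $V(\partial R)$ and accuracy $\epsilon/2$.
4. &emsp;Add the resulting subgraph $H_{R,\ell}$ to $Q$.
5. **return** $Q$

---

**Theorem 10.** *For every $\epsilon\in(0,1]$, ZonedExtraction has an $O(q\Lambda r/\epsilon^5)$-approximation with slack $1+\epsilon$. Its running time is polynomial in the input size and $1/\epsilon$.*

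We deduce this from a statement about arbitrary capacities.

**Theorem 11.** *For $x\in\mathbb R^E_{\ge0}$, $r\ge1$ and $\epsilon\in(0,1]$, the output $Q$ of BLOCKROUNDING has the following properties.*

1. *$w(Q)=O(q\Lambda r/\epsilon^5)\cdot w(x)$.*
2. *Let $s\ne t$ be any vertices, let $F$ be any union of at most $r$ zones, and let $\ell\in\mathcal L$. If $f$ is a unit $s$–$t$ flow that satisfies $|f|\le x$ and vanishes on $F$, then $Q\setminus F$ contains an $s$–$t$ path of $\ell$-length at most $(1+\epsilon)\ell(f)$.*

Fix $s,t,F,\ell,f$ as in part 2. We may assume that $f$ is acyclic. Let $K,\pi,\psi$ be as in Section 3.2. Call a block $R$ of $K$ *clear* if $G_R$ contains no edge of $F$. Shortcuts built in a clear block are safe to use, so we look for a route that enters clear blocks only.

**Lemma 12.** *There is an $s$–$t$ path $p$ in $G-F$ with $\ell(p)\le\ell(f)/(1-2r\delta)$ such that every edge of $p$ is in $K$ or inside a clear block of $K$.*

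**Proof.** Define the *level* of a face to be its potential modulo 1, a point on the circle $\mathbb R/\mathbb Z$. Since $f$ vanishes on $F$, equation (1) shows that the two faces of a closed edge have the same level. A zone is connected in the dual, so all faces incident to it have the same level. Hence the faces incident to $F$ have at most $r$ distinct levels, however many edges are closed.

Call $\theta\in[0,1)$ *good* if its distance on the circle from each of these levels exceeds $\delta$. The good values have measure at least $1-2r\delta$.

For $\theta\in[0,1)$, round the potential by setting
$$f_\theta(a)=\pi(a)+\lfloor\psi(\mathrm{left}(a))-\theta\rfloor-\lfloor\psi(\mathrm{right}(a))-\theta\rfloor .$$
By (F1), $f_\theta$ is an integral unit $s$–$t$ flow. Take an arc $a$ with $f(a)\ge0$, and put $y=\psi(\mathrm{right}(a))$. Since $\pi(a)$ is an integer, (1) gives
$$f_\theta(a)=\lfloor y+f(a)-\theta\rfloor-\lfloor y-\theta\rfloor=\bigl|(\theta+\mathbb Z)\cap(y,\,y+f(a)]\bigr|.\tag{2}$$
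This quantity is nonnegative, and its mean over a uniformly random $\theta$ is $f(a)$. The mean of $\ell(f_\theta)$ is therefore $\ell(f)$, and some good $\theta$ satisfies $\ell(f_\theta)\le\ell(f)/(1-2r\delta)$.

Let $p$ be an $s$–$t$ path in the support of this $f_\theta$. Integrality gives $\ell(p)\le\ell(f_\theta)$. By (2), $f_\theta$ vanishes wherever $f$ does, so $p$ avoids $F$.

Suppose that an edge of $p$ lies inside a block $R$. Orient it as an arc $a$ with $f(a)\geq 0$. Here $\pi(a)=0$, so $y$ and $y+f(a)$ are the potentials of its two faces, both of which are in $R$. By (2), a point of $\theta+\mathbb Z$ lies between these potentials. Lemma 9 now shows that every face in $R$ has level within $\delta$ of $\theta$. Since $\theta$ is good, no face in $R$ is incident to $F$. Every edge of $G_R$ is incident to a face in $R$, so $R$ is clear. □

**Proof of Theorem 11.** For part 1, the boundary $\partial R$ is a connected subgraph of $G_R$ that contains all the terminals. Theorem 4 therefore gives
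$$w(H_{R,\ell})\le\ell(H_{R,\ell})\le O(\epsilon^{-4})\,\ell(\partial R)\le O(\Lambda\epsilon^{-4})\,w(\partial R).$$
Each edge of $B$ belongs to one component and borders at most two blocks of that component. Summing over components, blocks and metrics, and applying Lemma 7, we obtain
$$w(Q)\le O(q\Lambda\epsilon^{-4})\,w(B)\le O(q\Lambda r\epsilon^{-5})\,w(x).$$

For part 2, take the path $p$ of Lemma 12. Its ends are in $K$. Split it at every vertex of $K$ that it visits. Each piece is of one of two kinds.

- It is a single edge of $K$. This edge is in $Q\setminus F$, and we keep it.
- It runs inside one block $R$ between two vertices of $\partial R$. We replace it by a path in $H_{R,\ell}$ with the same ends that is at most $1+\epsilon/2$ times as long. The block is clear and $H_{R,\ell}\subseteq G_R$, so the replacement avoids $F$.

The result is an $s$–$t$ walk in $Q\setminus F$. Since $2r\delta=\epsilon/4$ and $\epsilon\le1$, its length is at most
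$$\frac{1+\epsilon/2}{1-\epsilon/4}\,\ell(f)\le(1+\epsilon)\,\ell(f).\qquad\square$$

**Proof of Theorem 10.** Apply Theorem 11 to an optimal solution $x$ of (LP). Part 1 and $w(x)\le\mathsf{OPT}$ bound the size. Part 2, applied to $f_{ij}$, gives the route for request $(i,j)$. The algorithm solves one linear program, computes one decomposition, and builds at most $2q|E|$ subset spanners. □

By Theorems 5 and 10, for fixed $q$, $\Lambda$ and $\epsilon$ the best polynomial-time ratio is $\Theta(r)$, unless P = NP.

## 4 EXTENSIONS

### 4.1 Combinations of Restrictions

One motivation in [1] is that preferences can be combined, which multiplies the number of cost functions. Suppose that any $r$ zones from a catalogue of $z$ zones may be closed together. Listing all combinations gives at most $(z+1)^r$ closures. This affects the running time in Theorem 10, but the ratio does not depend on $z$.

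Fault-tolerant spanners are a special case. A subgraph $H$ is an *$r$-fault-tolerant $\alpha$-spanner* if, after any set of at most $r$ vertices is deleted, all distances in $H$ are at most $\alpha$ times the corresponding distances in $G$. The version for edge faults is analogous.

**Corollary 13.** *Given an $n$-vertex planar graph with positive edge lengths, $\alpha\ge1$, $r\ge 1$ and $\epsilon\in(0,1]$, one can find an $r$-fault-tolerant $(1+\epsilon)\alpha$-spanner whose total length is $O(r/\epsilon^5)$ times that of the lightest $r$-fault-tolerant $\alpha$-spanner. This holds for vertex faults and for edge faults. The running time is polynomial in the input size, $n^r$ and $1/\epsilon$.*

**Proof.** Treat each connected component separately. Let size equal length, and let every pair of vertices be a POI pair. Create one constraint for each fault set. A failed edge is a zone, and so is the set of edges at a failed vertex. For each pair that remains connected, set the bound to $\alpha$ times its remaining distance. Now apply Theorem 10. □

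### 4.2 Entry Fees

By Proposition 6, a zone that adds a penalty on every edge makes the problem hard. A flat fee for entering a zone behaves differently, although it makes the cost of a route non-additive. Suppose that each constraint has at most $r$ zones, each with a fee in $[0,\infty]$. The cost of a route is its base length plus the fees of the zones in which it uses an edge, and the bounds $D_{ij}$ apply to this cost.

**Corollary 14.** *The variant with entry fees has an $O(2^rq\Lambda r/\epsilon^5)$-approximation with slack $1+\epsilon$. Its running time is polynomial in the input size, $2^r$ and $1/\epsilon$.*

**Proof.** Consider a request with metric $\ell$ and bound $D$. For each subset $S$ of its zones with total fee $\tau(S)\le D$, introduce a variable $y_S\ge0$ and a flow $f_S$ of value $y_S$. Replace the constraints of this request in (LP) by
$$\sum_S y_S=1,\qquad |f_S|\le x,\qquad \ell(f_S)\le y_S\,(D-\tau(S)),$$
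and require $f_S$ to vanish on the zones outside $S$. This is a relaxation, since a feasible route can put $y_S=1$ on the set of zones that it enters.

Return BLOCKROUNDING$(2^rx,r,\epsilon)$. Each request has a set $S$ with $y_S\ge2^{-r}$, so the unit flow $f_S/y_S$ respects the capacities $2^rx$. Theorem 11 gives a route of length at most $(1+\epsilon)(D-\tau(S))$ that pays at most $\tau(S)$ in fees. It also gives the size bound. □

### 4.3 Overpasses

Real road networks are not exactly planar. Suppose that the network consists of a connected plane graph $G$ and $b\ge1$ additional edges, called *overpasses*. A closure now consists of at most $r$ zones of $G$ and any set of overpasses.

**Corollary 15.** *The variant with $b$ overpasses has an $O(b^2q\Lambda r/\epsilon^6)$-approximation with slack $1+\epsilon$. Its running time is polynomial in the input size and $1/\epsilon$.*

**Proof.** Solve (LP) on the whole network. Put $\nu=b+\binom{2b+2}{2}$ and $\eta=\epsilon/(4\nu)$. Let $Q$ consist of the overpasses with $x_e\ge\eta$ and the output of BLOCKROUNDING$(x/\eta,r,\epsilon/2)$ on $G$. The size bound follows from Theorem 11.

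Fix a request with closure $F$, metric $\ell$ and flow $f$, which we may take to be acyclic. Write $f$ as the mean of a random simple path $p$, so that $\Pr[e\in p]=|f|(e)$. Deleting the overpasses from $p$ leaves subpaths in $G$, and we call those with at least one edge *legs*. The ends of a leg are among the at most $2b+2$ vertices that are endpoints of the request or of an overpass. Each pair of these vertices occurs as the ends of at most one leg of $p$.

Call a pair or an overpass *rare* if it occurs in $p$ with probability below $\eta$. With probability at least $1-\nu\eta=1-\epsilon/4$, nothing rare occurs. Every overpass that is not rare belongs to $Q\setminus F$.

For a pair $\{u,v\}$ that is not rare, orient its leg from $u$ to $v$ and take the mean conditioned on the pair occurring. This is a unit flow in $G-F$ within the capacities $x/\eta$. Its length is at most the conditional mean length of the leg. By Theorem 11, $Q\setminus F$ has a $u$–$v$ path whose length is at most $1+\epsilon/2$ times that conditional mean.

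Replace every such leg of $p$ by the corresponding path. The resulting walk has expected length at most $(1+\epsilon/2)\ell(f)$, and it lies in $Q\setminus F$ with probability at least $1-\epsilon/4$. Hence some outcome lies in $Q\setminus F$ and has length at most $\frac{1+\epsilon/2}{1-\epsilon/4}\ell(f)\le(1+\epsilon)\ell(f)$. □

## 5 CONCLUSION

We asked whether subgraph extraction becomes easier when restrictions are connected places on a planar map. With a fixed slack and a fixed number of base metrics comparable to the edge sizes, it does. The best ratio is linear in the number of zones closed at once, and the number of cost functions plays no role.

Three questions remain. The first is whether the factor $\Lambda$ can be replaced by a polylogarithmic one, as is possible without closures [12]. The second is the right dependence on $\epsilon$, four of whose five powers come from the subset spanner. The third is how the method performs on real maps, which we have not tested.

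## A MISSING PROOFS FROM SECTION 3.1

**Proof of Proposition 6.** Let $U=[n]$. For some $c_0>0$, it is NP-hard to approximate HittingSet within $c_0\log(n+k)$ [19]. Each reduction below has polynomial size and loses a factor of at most 2.

*Part 1.* Take the graph of Theorem 5 and add a vertex $z$ adjacent to the middle vertex of every lane. Constraint $j$ closes all edges at $z$ and at the middle vertices of the lanes outside $S_j$. These vertices form a connected set. The remaining $s$–$t$ paths are exactly the lanes in $S_j$, so solutions correspond to hitting sets as before.

*Part 2.* Use lanes of five edges. The slow set of constraint $j$ consists of the first edge of every lane and all edges of the lanes outside $S_j$. It is a zone, because the duals of the first edges already connect all faces. A lane in $S_j$ costs 7, and any other lane costs 15. With bound 7 and slack 2, only the lanes in $S_j$ are acceptable.

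*Part 3.* This variant contains the minimum distance preserver problem, whose exact and parameterized complexity is studied in [20]. We use a weighted grid with diagonal shortcuts, in the style of Abboud and Dahlgaard [3].

Put $A=2nk+1$ and $a_u=2(n-u+1)$ for $u\in[n]$. The vertices are the pairs $(u,h)$ with row $0\le u\le n$ and column $1\le h\le2k+2$. For each $u\in[n]$ we add:

- a vertical edge from $(u-1,h)$ to $(u,h)$ of length $A$, for every $h$;
- a horizontal edge from $(u,h)$ to $(u,h+1)$ of length $a_u$, for every $h\le 2k+1$ other than $k+1$;
- a diagonal from $(u-1,j)$ to $(u,j+1)$ of length $A+a_u-1$, for every $j$ with $u\in S_j$;
- a *middle edge* $m_u$ from $(u,k+1)$ to $(u,k+2)$ of length $3M-2uA-(k+1)a_u$.

Here $M$ is $2nA+2n(k+1)$ plus the total length of the non-middle edges. Every middle edge therefore has length in $[2M,3M]$. The graph is planar, since each grid square has at most one diagonal. The POI pairs are $s_j=(0,j)$ and $t_j=(0,k+2+j)$ for $j\in[k]$, each with bound $3M-1$.

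Let $L=uA+(k+1-j)a_u$. We claim that, within the first $k+1$ columns, the distance from $s_j$ to $(u,k+1)$ is at least $L-1$, with equality exactly when $u\in S_j$. If $u\in S_j$, we attain $L-1$ by descending column $j$, taking the diagonal into row $u$, and following that row.

Conversely, consider a path of length at most $L-1$. Since $L<(u+1)A$, it has exactly $u$ edges that change row, all traversed downward. Subtract $A$ from each of them. The path also has at least $k+1-j$ edges that change column. After the subtraction, such an edge costs:

- at least $a_u+1$ if it ends in a row above $u$;
- exactly $a_u$ if it runs along row $u$;
- $a_u-1$ if it is a diagonal into row $u$, which happens at most once.

The length is thus at least $L-1$. Equality requires a diagonal into row $u$ with no earlier change of column. That diagonal starts in column $j$, so $u\in S_j$. This proves the claim.

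The same argument without diagonals shows that, within the last $k+1$ columns, the distance from $(u,k+2)$ to $t_j$ is $uA+ja_u$. Adding the three parts, the shortest $s_j$–$t_j$ path whose only middle edge is $m_u$ has length $3M-1$ if $u\in S_j$, and at least $3M$ otherwise. A path with two or more middle edges has length at least $4M$.

It follows that the middle edges of any feasible subgraph index a hitting set. A feasible subgraph of total length $W$ thus yields a hitting set of size at most $W/(2M)$. Conversely, the middle edges of a hitting set of size $\tau$, together with all non-middle edges, form a feasible subgraph of total length at most $M+3M\tau\le4M\tau$. An $\alpha$-approximation therefore gives a $2\alpha$-approximation for HittingSet.

All lengths are polynomially bounded positive integers. Subdividing the edges gives an equivalent instance of polynomial size with unit sizes and lengths. □
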